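# SHARP DOSE-CURRENT LAWS FOR TWO-TERMINAL SEMICONDUCTOR DEVICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the current through a device can be raised or lowered with a large dose $D=\int|C|\,dx$ of dopants. The model is the stationary drift-diffusion system with two Ohmic contacts, fixed constant contact data, unit mobilities and no recombination, in any dimension and at any positive voltage.

For piecewise flat contacts, the largest current is asymptotic to $D/\mathcal R$. The constant $\mathcal R$ is explicit and depends on the geometry only through the shortest path between the contacts. This current is smaller than Ohm's law predicts, because a fixed fraction of the dose must be spent at the contacts. The smallest current is asymptotic to an explicit multiple of $S^2/D$, where $S$ is the area of a minimal cut. In the unipolar model it is exponentially small instead, with a rate given by the capacity of the device. This last law follows from an exact formula for the least electron current compatible with a given space charge.

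**Key words.** Semiconductor design, drift-diffusion, global optimality, sharp bounds, space charge.

**AMS subject classifications.** 35J47, 49J20, 49Q10, 82D37.

## 1. Introduction.

A standard goal in semiconductor design is to change the current over a contact by modifying the doping profile $C$ (cf. [3, 4, 5]). Burger and Pinnau [3] made this problem much cheaper by exchanging control and state. They prescribe the potential $V$, solve two linear continuity equations, and read $C$ off the Poisson equation. They keep the boundary values of $C$ fixed and penalize $W=\Delta(V-V^*)$, which is proportional to the change in space charge relative to a reference potential $V^*$.

Their algorithm searches for critical points, and it does not tell how much could have been achieved at the same expense. We therefore ask: *what are the largest and the smallest current that a given amount of doping, or of space charge, can produce?*

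Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a bounded connected Lipschitz domain. The contacts $\Gamma_0,\Gamma_1$ are nonempty, relatively open subsets of $\partial\Omega$ with disjoint closures. We measure densities in units of the intrinsic density and potentials in units of the thermal voltage. As in [3], we take unit mobilities and neglect recombination. With $n=e^Vu$ and $p=e^{-V}v$, the system reads

$$\lambda^2\Delta V=n-p-C,\qquad \operatorname{div}(e^V\nabla u)=0,\qquad \operatorname{div}(e^{-V}\nabla v)=0\qquad\text{in }\Omega. \tag{1.1}$$

The contacts are held at the voltages $U_0=0$ and $U_1=U>0$. They have fixed constant densities $n_j>0$ and $p_j=1/n_j$, so that

$$V=V_j:=U_j+\log n_j,\qquad u=e^{-U_j},\qquad v=e^{U_j}\qquad\text{on }\Gamma_j. \tag{1.2}$$

Homogeneous Neumann conditions hold on the rest of the boundary. The *unipolar model* is obtained by deleting $p$ and $v$.

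Let $I_{\max}(D)$ and $I_{\min}(D)$ be the supremum and the infimum of the current over all steady states of all profiles with $\int|C|\le D$. We prove that, as $D\to\infty$,

$$I_{\max}(D)\sim\frac{D}{\mathcal R}\qquad\text{(both models, piecewise flat contacts)},$$

$$I_{\min}(D)\sim\frac{4(1-e^{-U})S^2}{D}\qquad\text{(bipolar model)},$$

$$I_{\min}(D)\asymp D\,e^{-D/(4\kappa\lambda^2)}\qquad\text{(unipolar model)}.$$

Here $\mathcal R$ is given by (3.1) below in terms of the distance $L$ between the contacts, $S$ is the least area of a separating surface, and $\kappa$ is the capacity. The symbol $\asymp$ means equality up to bounded factors.

One might expect a heavily doped device to be charge neutral, which would give $I_{\max}\sim UD/L^2$. This is false. At small voltage, the correct law replaces $L$ by $L$ plus the Debye lengths of the two contacts. As $U\to\infty$, the constant $1/\mathcal R$ even stays bounded.

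The paper is organized as follows. Section 2 reviews earlier work and sets up the design problem. Section 3 treats the largest current. Section 4 treats the smallest current, and contains the exact result for given space charge. Section 5 evaluates the laws in examples, and Section 6 gives conclusions.

## 2. Optimal Design with a Limited Dose.

The mathematical work on (1.1) known to us uses quadratic penalties. It provides existence of minimizers, optimality systems and algorithms (cf. [3, 4, 5]), and passes to the quasi-neutral limit (cf. [10]). Global optima have been found for reduced one-dimensional models, by geometric programming in [6] and in closed form in [7]. We are not aware of sharp bounds on the optimal value for the coupled system in a general geometry.

Several classical ideas enter our proofs.

- For a *linear* conductor of given total mass, optimal conductivities are governed by the Monge-Kantorovich problem and lie on shortest paths (cf. [2]). Our estimate (3.7) is the basic inequality of that theory. The additional task here is to account for the Poisson equation, which contributes at leading order.
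- Estimate (4.2) is a multi-dimensional form of the Moll-Ross relation [9].
- Inequality (4.7) uses the method of prescribed level surfaces of Pólya and Szegő [11].
- The extremal structure in Theorem 4.2 is a curved version of the planar-doped barrier of Malik et al. [8].

All of our nearly optimal designs are built by the exchange of variables from [3].

Let $X$ be the set of $f\in H^1(\Omega)$ with $f=j$ on $\Gamma_j$, and let $H$ be the space of $H^1$ functions vanishing on both contacts. For a weight $\sigma$ bounded between positive constants, put

$$K(\sigma)=\min_{f\in X}\int_\Omega\sigma|\nabla f|^2\,dx .$$

The minimizer $w$ takes values in $[0,1]$. For every $A\in H^1(\Omega)$ that is constant on each contact, it satisfies

$$\int_\Omega\sigma\nabla w\cdot\nabla A\,dx=K(\sigma)\,(A|_{\Gamma_1}-A|_{\Gamma_0}). \tag{2.1}$$

We write $h$ for the minimizer with $\sigma=1$, and set $V^h=V_0+(V_1-V_0)h$.

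Let $d_j(x)$ be the distance from $x$ to $\Gamma_j$, measured along arcs in $\Omega$. The three geometric constants are

$$L=\inf_\Omega\,(d_0+d_1),\qquad S=\inf_{f\in X}\int_\Omega|\nabla f|\,dx,\qquad \kappa=K(1).$$

All three are positive.

Let $\mathcal A$ be the set of $V\in H^1\cap L^\infty$ for which there is a function $\Delta V\in L^1$ with

$$\int_\Omega\nabla V\cdot\nabla\varphi\,dx=-\int_\Omega\varphi\,\Delta V\,dx\qquad\text{for all }\varphi\in H\cap L^\infty .$$

This includes the Neumann condition. The set $\mathcal A$ is closed under products and under composition with smooth functions, and the usual formulas for $\Delta$ hold.

A *design* is a function $V\in\mathcal A$ with $V=V_j$ on $\Gamma_j$. It determines $u\in[e^{-U},1]$, $v\in[1,e^U]$ and $C=n-p-\lambda^2\Delta V\in L^1$. Conversely, every weak solution of (1.1), (1.2) in $(H^1\cap L^\infty)^3$ with $C\in L^1$ arises in this way. The current of a design is $I=I_n+I_p$, where

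$$I_n=(1-e^{-U})K(e^V),\qquad I_p=(e^U-1)K(e^{-V}). \tag{2.2}$$

In the unipolar model $I=I_n$.

A doping profile may have several steady states. Our bounds hold for all of them, whereas each sharpness statement exhibits one. Measuring the dose by $\int|C-C^*|$, with a fixed $C^*\in L^1$, does not change the three laws.

Replacing $(V,u,v,C)$ by $(U-V,e^{-U}v,e^Uu,-C)$ and interchanging the contacts exchanges electrons and holes. We refer to this as *symmetry*.

The letter $c$ denotes positive constants depending only on $\Omega,\Gamma_j,\lambda,U,n_j$. In the constructions, $O(\cdot)$ and $o(\cdot)$ refer to a parameter $M\to\infty$ and may depend on all earlier choices.

## 3. The Largest Current.

For $a,b>0$ define

$$R(a,b)=\min_{\substack{s_0,s,s_1>0\\ s_0+s+s_1=U}}\left[\frac{\lambda^2}{a(1-e^{-s_0})}+\frac{L^2}{s}+\frac{\lambda^2}{b(e^{s_1}-1)}\right]. \tag{3.1}$$

The three terms will be the doses per unit current spent at the first contact, in the bulk and at the second contact. The numbers $s_0,s,s_1$ are the corresponding voltage drops. Put

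$$\mathcal R_n=R(n_0,n_1),\qquad \mathcal R_p=R(p_1,p_0),\qquad \mathcal R=\min(\mathcal R_n,\mathcal R_p).$$

In the unipolar model put $\mathcal R=\mathcal R_n$.

We call the contacts *piecewise flat* if, near each point of a dense subset of $\Gamma_0\cup\Gamma_1$, the domain coincides with a half-space. This holds for all polyhedral devices.

**THEOREM 3.1 (Largest current).** *The following holds in both models.*

*(a) Every design satisfies*

$$\mathcal R_nI_n+\frac12\int_\Omega n\Big(1-\frac{L^2}{(d_0+d_1)^2}\Big)dx\le\int_\Omega C_+\,dx+c(1+I_n)^{2/3}. \tag{3.2}$$

*In the bipolar model the same holds with $\mathcal R_p,I_p,p,C_-$. Consequently,*
$$I_{\max}(D)\le D/\mathcal R+c(1+D)^{2/3}.$$

*(b) If the contacts are piecewise flat, then $I_{\max}(D)/D\to1/\mathcal R$ as $D\to\infty$.*

By symmetry it suffices to treat electrons. Let $(s_0,s,s_1)$ be the minimizer defining $\mathcal R_n$, and set

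$$\theta=L/s,\qquad \nu_0=n_0(1-e^{-s_0})>0,\qquad \nu_1=n_1(1-e^{s_1})<0 .$$

The value of the minimum and its Lagrange conditions are

$$\mathcal R_n=\frac{\lambda^2}{|\nu_0|}+\frac{L^2}{s}+\frac{\lambda^2}{|\nu_1|},\qquad \lambda^2(n_j-\nu_j)=\theta^2\nu_j^2 . \tag{3.3}$$

### 3.1. The Upper Bound.

We test the Poisson equation with a function of the electron density. It is chosen so that the field term can be bounded below by multiples of the current.

*Proof of Theorem 3.1(a).* For $t\ge n_j$ define

$$q_j(t)=\frac{\nu_j}{t-\nu_j},\qquad \psi_j(t)=\frac{t-n_j}{t-\nu_j},\qquad B_j(t)=\theta^2\int_{n_j}^t\frac{q_j(r)^2+2q_j(r)}{r}\,dr,$$

and put $\psi_j=B_j=0$ for $t<n_j$. Then $0\le\psi_j<1$ and $\psi_j(t)=1-O(1/t)$. By (3.3), $\lambda^2\psi_j'=\theta^2q_j^2$ for $t>n_j$.

The integrand in $B_j$ equals

$$\frac{\nu_j}{(r-\nu_j)^2}+\frac1{r-\nu_j}-\frac1r .$$

Hence $B_j$ is bounded, $B_j(t)=B_j(\infty)+O(1/t)$, and

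$$B_0(\infty)=\frac{\lambda^2}{|\nu_0|}+\theta^2s_0,\qquad B_1(\infty)=-\frac{\lambda^2}{|\nu_1|}-\theta^2s_1 .$$

With $\beta=B_0(\infty)-B_1(\infty)$, this gives

$$\beta+2\theta L-\theta^2U=\mathcal R_n. \tag{3.4}$$

Let $J=-e^V\nabla u$, so that $\nabla V=(J+\nabla n)/n$. The function $\rho=Ld_0/(d_0+d_1)$ equals $0$ on $\Gamma_0$ and $L$ on $\Gamma_1$, and it satisfies $|\nabla\rho|\le L/(d_0+d_1)\le1$. Applying (2.1) with $A=h$, $A=\rho$ and $A=-\log u$ yields

$$\int_\Omega J\cdot\nabla h=I_n,\qquad \int_\Omega J\cdot\nabla\rho=LI_n,\qquad \int_\Omega\frac{|J|^2}{n}=UI_n .$$

Fix $m_0\ge\max(1,n_0,n_1)$ with $\psi_j(m_0)\ge\frac12$ for $j=0,1$, and let $m\ge m_0$. By the Cauchy-Schwarz inequality,

$$\int_{\{n<m\}}|J|\,(1+|\nabla h|)\le c\sqrt{mI_n}. \tag{3.5}$$

Write $\hat\psi_j=\psi_j(\min(n,m))$ and $\hat B_j=B_j(\min(n,m))$. The function $\psi=(1-h)\hat\psi_0+h\hat\psi_1$ lies in $H$ and takes values in $[0,1]$. Where $\psi>0$ we have $n>\min(n_0,n_1)$, and therefore $p\le e^U/n\le c$. Testing the Poisson equation with $\psi$ gives

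$$\int_\Omega C_++c\ \ge\ \int_\Omega n\psi+\lambda^2\int_\Omega\nabla V\cdot\nabla\psi. \tag{3.6}$$

*The density term.* On $\{n\ge m\}$ we have $\psi\ge\gamma:=\min_j\psi_j(m)$, where $\frac12\le\gamma\le1$ and $\gamma\ge1-c/m$. We use the pointwise inequality

$$n|\nabla\rho|^2\ge2\theta J\cdot\nabla\rho-\theta^2|J|^2/n \tag{3.7}$$

on this set. Together with (3.5) it gives

$$\int_\Omega n\psi\ge\frac12\int_\Omega n(1-|\nabla\rho|^2)+2\theta LI_n-\theta^2\int_{\{n\ge m\}}\frac{|J|^2}{n}-c\Big(m+\frac{I_n}m+\sqrt{mI_n}\Big). \tag{3.8}$$

*The field term.* On $\{n_j<n<m\}$, the inequality $|J-q_j\nabla n|^2\ge0$ implies

$$\lambda^2\nabla V\cdot\nabla\hat\psi_j=\frac{\theta^2q_j^2}{n}\big(J\cdot\nabla n+|\nabla n|^2\big)\ge\frac{\theta^2}{n}\big((q_j^2+2q_j)\,J\cdot\nabla n-|J|^2\big).$$

Outside this set, the gradients of $\hat\psi_j$ and $\hat B_j$ vanish almost everywhere. Thus, in all of $\Omega$,

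$$\lambda^2\nabla V\cdot\nabla\hat\psi_j\ge J\cdot\nabla\hat B_j-\theta^2\frac{|J|^2}{n}\,1_{\{n<m\}}. \tag{3.9}$$

We add these two inequalities with the weights $1-h$ and $h$. Since $(1-h)\hat B_0+h\hat B_1\in H$, identity (2.1) gives

$$\int_\Omega(1-h)J\cdot\nabla\hat B_0+hJ\cdot\nabla\hat B_1=\int_\Omega(\hat B_0-\hat B_1)\,J\cdot\nabla h\ge\beta I_n-c\Big(\frac{I_n}m+\sqrt{mI_n}\Big).$$

The last step uses (3.5) and the fact that $\hat B_0-\hat B_1$ is bounded and equals the constant $\beta+O(1/m)$ on $\{n\ge m\}$.

The remaining part of $\int\nabla V\cdot\nabla\psi$ is

$$\int_\Omega(\hat\psi_1-\hat\psi_0)\,\frac{J+\nabla n}{n}\cdot\nabla h .$$

The factor $\hat\psi_1-\hat\psi_0$ vanishes where $n\le\min(n_0,n_1)$, so the contribution of $J$ is at most $c\sqrt{I_n}$ in modulus. The contribution of $\nabla n$ has the form $\int\nabla\Psi(n)\cdot\nabla h$ with $|\Psi'(t)|\le1/t$. By (2.1) it equals $\kappa(\Psi(n_1)-\Psi(n_0))$, which is at most $c$ in modulus. Altogether,

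$$\lambda^2\int_\Omega\nabla V\cdot\nabla\psi\ge\beta I_n-\theta^2\int_{\{n<m\}}\frac{|J|^2}{n}-c\Big(1+\frac{I_n}m+\sqrt{mI_n}\Big). \tag{3.10}$$

Insert (3.8) and (3.10) into (3.6). The two integrals of $|J|^2/n$ add up to $UI_n$, so by (3.4) the coefficient of $I_n$ is $\mathcal R_n$. The choice $m=m_0(1+I_n)^{1/3}$ proves (3.2).

Adding the inequality for holes gives $\mathcal RI\le D+c(1+I)^{2/3}$. Hence $I\le c(1+D)$, and the bound on $I_{\max}$ follows. □

### 3.2. Nearly Optimal Designs.

We now choose $V$ so that (3.7) and (3.9) are almost equalities. The result is a conducting filament with a thin donor layer near each end.

*Proof of Theorem 3.1(b).* Fix $0<\varepsilon<\frac14$. Choose a smooth simple arc of length $\ell<L+\varepsilon$ that runs through $\Omega$ from a flat point of $\Gamma_0$ to a flat point of $\Gamma_1$. We require it to be straight and normal to the boundary near both ends. Such an arc exists because flat points are dense, and nearby points of $\overline\Omega$ can be joined through $\Omega$ by short arcs.

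A parallel normal frame (cf. [1]) gives tube coordinates $t\in[0,\ell]$, $y\in\mathbb R^{d-1}$, with metric $g^2dt^2+dy^2$. Here $g=1+O(|y|)$, and $g=1$ near the ends. Choose $r$ so small that the tube $|y|<2r$ is embedded in $\Omega$, has its end faces in the flat parts of the contacts, and satisfies $|g-1|\le\varepsilon$. Let $A$ be the measure of the disc $|y|<r$. For $d=1$ the tube is $\Omega$, we put $A=1$, and no cutoffs are needed.

*The profile along the tube.* For large $M$, take the minimum of the three affine functions

$$V_0+\frac{Mt}{|\nu_0|},\qquad V_b(t)=\log\frac{M\ell}{s}+s_0+\frac{st}{\ell},\qquad V_1+\frac{M(\ell-t)}{|\nu_1|}.$$

Its two corners lie within $O(M^{-1}\log M)$ of the ends. Round them off on intervals of length $M^{-2}$ to obtain a smooth concave function $\bar V\le V_b$. Then $\bar V\ge\min(V_0,V_1)$, and

$$\int_0^\ell|\bar V''|=\frac M{|\nu_0|}+\frac M{|\nu_1|},\qquad \|\bar V\|_\infty+\int_0^\ell|\bar V'|=O(\log M).$$

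Direct integration gives

$$M\int_0^te^{-\bar V}\to1-e^{-s_0-st/\ell}\quad(0<t<\ell),\qquad M\int_0^\ell e^{-\bar V}\to1-e^{-U}.$$

Put

$$\bar K=\Big(\int_0^\ell e^{-\bar V}\Big)^{-1},\qquad \bar w(t)=\bar K\int_0^te^{-\bar V},\qquad \bar u=1-(1-e^{-U})\bar w .$$

Then $\bar u(t)\to e^{-s_0-st/\ell}$ for $0<t<\ell$. By dominated convergence,

$$(1-e^{-U})\bar K=(1+o(1))M,\qquad \int_0^\ell e^{\bar V}\bar u\le(1+o(1))\,M\ell^2/s. \tag{3.11}$$

*The design.* Let $\zeta(y)\in[0,1]$ be a smooth cutoff that equals $1$ for $|y|\le r$ and is supported in $|y|<(1+\varepsilon)r$. Set

$$V=V^h+\zeta\,(\bar V-V^h).$$

By reflection at the end faces, $h$ is smooth up to the contacts on the support of $\zeta$. Hence $V$ is a design with bounded doping, and

$$\|\Delta V\|_{L^1}\le(1+\varepsilon)^{d-1}A\Big(\frac M{|\nu_0|}+\frac M{|\nu_1|}\Big)+O(\log M). \tag{3.12}$$

Moreover, $p\le c$ everywhere. In the tube we have $e^V\le ce^{\bar V}\le cM$, and $e^V\le c$ wherever $\zeta=0$.

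*The current.* Let $w$ be the minimizer for $K(e^V)$, and put $e(y)=\sup_t|w(t,y)-\bar w(t)|$. For almost every $y$ with $|y|<r$,

$$\int_0^\ell e^{\bar V}|\partial_tw|^2\,dt=\bar K+\int_0^\ell e^{\bar V}|\partial_t(w-\bar w)|^2\,dt\ge\bar K\,(1+e(y)^2).$$

Therefore

$$K(e^V)\ge\frac{\bar K}{1+\varepsilon}\Big(A+\int_{|y|<r}e(y)^2\,dy\Big). \tag{3.13}$$

For an upper bound, use the competitor $h+\zeta_1(\bar w-h)$. Here $\zeta_1(y)\in[0,1]$ is a cutoff that equals $1$ for $|y|\le(1+\varepsilon)r$ and is supported in $|y|<(1+2\varepsilon)r$. The core $|y|<r$ contributes at most $A\bar K/(1-\varepsilon)$ to its energy. The rest contributes at most $c\varepsilon A\bar K+O(1)$, because $V=V^h$ wherever $\zeta_1\ne1$. Comparison with (3.13) shows that $\int_{|y|<r}e^2\,dy\le c\varepsilon A$ for large $M$.

*The dose.* In the core we have $u\le\bar u+e(y)$, and elsewhere $u\le1$. With (3.11) we obtain, for large $M$,

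$$\int_\Omega n\le AM\,(L^2/s+c\sqrt\varepsilon).$$

Combining this with (3.3), (3.11), (3.12) and (3.13) gives

$$\int_\Omega|C|\le\int_\Omega(n+p)+\lambda^2\|\Delta V\|_{L^1}\le AM(\mathcal R_n+c\sqrt\varepsilon),\qquad I\ge(1-2\varepsilon)AM .$$

Every sufficiently large $M$ is allowed, and $\varepsilon$ is arbitrary. Hence $\liminf I_{\max}(D)/D\ge1/\mathcal R_n$. □

In these designs $\Delta V$ vanishes on the contacts. The doping therefore keeps its boundary values $n_j-p_j$, as required in [3].

The integral on the left of (3.2) also restricts the shape of every nearly optimal design.

**COROLLARY 3.2.** *Consider designs with doses $D\to\infty$ and $\mathcal RI/D\to1$. For each $\delta>0$, the fraction of carriers lying in $\{d_0+d_1>L+\delta\}$ tends to zero. In the bipolar model, if $\mathcal R_n<\mathcal R_p$, then also $\int C_-=o(D)$.*

*Proof.* Adding (3.2) and its counterpart for holes gives

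$$(\mathcal R_n-\mathcal R)I_n+(\mathcal R_p-\mathcal R)I_p+\frac12\int_\Omega(n+p)\Big(1-\frac{L^2}{(d_0+d_1)^2}\Big)=o(D).$$

In the unipolar model the hole terms are absent. On the other hand, $LI_n=\int J\cdot\nabla\rho\le(UI_n\int n)^{1/2}$, and likewise for holes. Thus $\int(n+p)\ge L^2I/U$, which proves the first claim.

If $\mathcal R_n<\mathcal R_p$, then $I_p=o(D)$, and (3.2) gives $\int C_+\ge D-o(D)$. □

## 4. The Smallest Current.

To suppress the current, one has to build barriers. In the bipolar model, a barrier for one carrier attracts the other carrier, which screens it. In the unipolar model this does not happen, and the two laws are very different.

### 4.1. Bipolar Devices.

**THEOREM 4.1 (Smallest current).** *In the bipolar model, every design with $\int|C|\le D$ satisfies*

$$I\ge\frac{4(1-e^{-U})S^2}{D+c}. \tag{4.1}$$

*Moreover, $D\,I_{\min}(D)\to4(1-e^{-U})S^2$ as $D\to\infty$.*

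*Proof.* By the Cauchy-Schwarz inequality, $S^2\le K(e^V)\int e^{-V}$. Since $e^{-V}=p/v\le p$, this and symmetry give

$$I_n\ge\frac{(1-e^{-U})S^2}{\int p},\qquad I_p\ge\frac{(1-e^{-U})S^2}{\int n}. \tag{4.2}$$

Let $\tau$ be a nondecreasing Lipschitz function that vanishes between $V_0$ and $V_1$ and equals $\pm1$ at distance at least one from this interval. Testing the Poisson equation with $\tau(V)$ gives $\int(n-p)\tau(V)\le D$. Pointwise we have $n+p\le(n-p)\tau(V)+c$. Hence $\int(n+p)\le D+c$, and (4.1) follows from (4.2).

For sharpness we place an acceptor sheet and a donor sheet side by side near a minimal cut. Fix $0<\varepsilon<\frac18$.

*Two auxiliary functions.* There is $f\in X\cap\mathcal A$ with $0\le f\le1$ and $\int|\nabla f|\le S+\varepsilon$. To find it, take a nearly minimizing $f_0\in X$ with values in $[0,1]$, and solve $f-\eta\Delta f=f_0$ in $X$. The maximum principle gives $0\le f\le1$, and $f\to f_0$ in $H^1$ as $\eta\to0$.

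The competitors $\min(2f,1)$ and $(2f-1)_+$ show that each of the sets $\{f<\frac12\}$ and $\{f>\frac12\}$ carries at least $S/2$ of $\int|\nabla f|$. Each therefore carries at most $S/2+\varepsilon$.

There is also $g\in\mathcal A$ with

$$\int_\Omega(e^g-|\nabla f|)_+\le\varepsilon,\qquad \int_\Omega(e^{-g}|\nabla f|^2-|\nabla f|)_+\le\varepsilon. \tag{4.3}$$

Indeed, for $g_0=\log(N^{-1}+\min(|\nabla f|,N))$ both integrals are $O(1/N)$. The solutions $g\in H$ of $g-\eta\Delta g=g_0$ are uniformly bounded and converge to $g_0$ in $L^2$ as $\eta\to0$. Thus (4.3) follows by dominated convergence.

*The design.* Let $\chi\in C_c^\infty(0,\frac12)$ satisfy $0\le\chi\le1$ and $\chi=1$ on $[\varepsilon,\frac12-\varepsilon]$. Put

$$V=V^h-\chi(f)\,(\log M+g+V^h)+\chi(1-f)\,(\log M+g+U-V^h).$$

This is a design with $\|\Delta V\|_{L^1}=O(\log M)$.

On $\{\varepsilon<f<\frac12-\varepsilon\}$ we have $e^V=e^{-g}/M$. Use as competitor a function of $f$ that rises linearly from $0$ to $1$ across this set. By (4.3), $K(e^V)\le(2S+c\varepsilon)/M$. In the same way, $K(e^{-V})\le e^{-U}(2S+c\varepsilon)/M$. Thus

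$$I\le(1-e^{-U})(4S+c\varepsilon)/M. \tag{4.4}$$

*The dose.* Write $v=1+(e^U-1)\omega$, where $\omega$ is the minimizer for $K(e^{-V})$. For large $M$ we have $e^{-V^h}\le e^{-V}\le Me^g$ on $\{f<\frac12\}$, and $e^{-V}\le c$ elsewhere. Hence $\int_{\{f<1/2\}}|\nabla\omega|^2=O(1/M)$.

The function $f+(\frac12-f)_+\,\omega$ belongs to $X$. Therefore

$$S\le\int_\Omega|\nabla f|-\int_{\{f<1/2\}}\omega|\nabla f|+O(M^{-1/2}),$$

and so $\int_{\{f<1/2\}}\omega|\nabla f|\le2\varepsilon$ for large $M$. With (4.3) this yields

$$\int_\Omega p\le M\int_{\{f<1/2\}}e^g(1+e^U\omega)+c\le M(S/2+c\varepsilon).$$

By symmetry, the same bound holds for $\int n$. Hence $\int|C|\le M(S+c\varepsilon)$ for all large $M$. Together with (4.4), this proves the limit. □

### 4.2. The Equivalent Diode.

We now limit the space charge instead of the dose. For a design $V$ put

$$Q(V)=\int_\Omega(\Delta V)_+\,dx,$$

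so that $\lambda^2Q(V)$ is the total negative space charge. If the reference potential $V^*$ is harmonic, as it is in a uniformly doped device, then $Q=\int W_+$ for the design variable $W$ of [3]. For this measure of cost, the electron current can be minimized exactly, for every budget and in every geometry.

Let $G(t,x)=\min(t,x)\,(1-\max(t,x))$ be the Green function of the unit interval. For $q\ge0$ put

$$T_{q,x}(t)=(1-t)V_0+tV_1-qG(t,x),\qquad k(q)=\min_{0\le x\le1}\Big(\int_0^1e^{-T_{q,x}(t)}\,dt\Big)^{-1}.$$

The function $k$ is nonincreasing. For $0<x<1$ and $q>0$ we have $\int_0^1e^{qG(t,x)}dt=(e^z-1)/z$ with $z=qx(1-x)$. Hence

$$e^{\min(V_0,V_1)}\frac{q/4}{e^{q/4}-1}\le k(q)\le e^{\max(V_0,V_1)}\frac{q/4}{e^{q/4}-1}. \tag{4.5}$$

**THEOREM 4.2 (Optimal barrier).** *For every $Q>0$,*

$$\inf\{K(e^V):\ V\text{ is a design},\ Q(V)\le Q\}=\kappa\,k(Q/\kappa).$$

*The infimum is approached by smoothing $T_{q,x}(h)$, where $q=Q/\kappa$ and $x$ is a minimizer in the definition of $k(q)$. In the limit, the whole charge lies on the level set $\{h=x\}$.*

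The proof makes a second exchange of variables. Taking the solution of the continuity equation as the independent variable turns any device into a one-dimensional diode with the same electron current.

*Proof.* Let $K=K(e^V)$, and let $w$ be the corresponding minimizer. Apply (2.1) to functions of $w$. This shows that the image of the measure $e^V|\nabla w|^2dx$ under $w$ is $K\,dt$ on $[0,1]$. The image of $|\nabla w|^2dx$ is therefore $F(t)\,dt$, with $F$ bounded between positive constants.

Let $\mu$ be the image of $\Delta V\,dx$ under $w$, restricted to $(0,1)$. Its positive part has mass at most $Q$.

Let $\varphi\in C^2[0,1]$ with $\varphi(0)=\varphi(1)=0$, and take $A=e^{-V}\varphi'(w)$ in (2.1). Since

$$e^V\nabla w\cdot\nabla A=\varphi''(w)|\nabla w|^2-\nabla V\cdot\nabla\varphi(w),$$

we obtain

$$\int_0^1F\varphi''\,dt+\int\varphi\,d\mu=K\big(e^{-V_1}\varphi'(1)-e^{-V_0}\varphi'(0)\big).$$

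Thus $F$ has a Lipschitz representative that solves the linear problem

$$-F''=\mu,\qquad F(0)=Ke^{-V_0},\qquad F(1)=Ke^{-V_1}. \tag{4.6}$$

Put $\xi(t)=\int_0^tdr/F(r)$ and $\ell=\xi(1)$. The competitor $\xi(w)/\ell$ for $K(1)$ gives

$$\kappa\le\ell^{-2}\int_0^1F^{-2}F\,dt=1/\ell. \tag{4.7}$$

Define $\tilde V$ on $[0,\ell]$ by $\tilde V(\xi(t))=-\log(F(t)/K)$. Its end values are $V_0$ and $V_1$. Since $\tilde V'(\xi(t))=-F'(t)$, the measure $\tilde V''$ is the image of $\mu$ under $\xi$. Finally,

$$\int_0^\ell e^{-\tilde V}d\xi=\int_0^1\frac FK\,\frac{dt}F=\frac1K .$$

This is the equivalent diode.

Now rescale, setting $\hat V(t)=\tilde V(\ell t)$. The positive part of $\hat V''$ has mass at most $\ell Q\le q$. By the Green representation, $\hat V\ge\int T_{q,x}\,d\pi(x)$ for some probability measure $\pi$ on $[0,1]$. Jensen's inequality and (4.7) then give

$$\frac1K=\ell\int_0^1e^{-\hat V}dt\le\frac1{\kappa\,k(q)} .$$

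Conversely, let $\bar V$ be obtained by rounding off the corner of $T_{q,x}$, so that it is smooth and convex. Then $V=\bar V(h)$ is a design with $\Delta V=\bar V''(h)|\nabla h|^2\ge0$. The image of $|\nabla h|^2dx$ under $h$ is $\kappa\,dt$, so $Q(V)=\kappa q$. The continuity equation is solved by a function of $h$, and

$$K(e^V)=\kappa\Big(\int_0^1e^{-\bar V}\Big)^{-1}.$$

For the minimizing $x$, this tends to $\kappa k(q)$ as the rounding shrinks. □

### 4.3. Unipolar Devices.

Without holes, the space charge in a barrier and the acceptor dose agree up to a bounded amount. This turns Theorem 4.2 into a law for the dose.

**COROLLARY 4.3.** *In the unipolar model, for all sufficiently large $D$,*

$$c^{-1}De^{-D/(4\kappa\lambda^2)}\le I_{\min}(D)\le c\,De^{-D/(4\kappa\lambda^2)} .$$

*Proof.* Let $b=\max(V_0,V_1)$. Choose a smooth, concave, nondecreasing function $\tau$ with $\tau(t)=t$ for $t\le b$ and $\tau'(t)=0$ for $t\ge b+1$. For any design $V$, the function $\tau(V)\le V$ is again a design, and

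$$\lambda^2\Delta\tau(V)\le\tau'(V)(n-C)\le e^{b+1}+C_- .$$

Theorem 4.2 therefore gives

$$K(e^V)\ge K(e^{\tau(V)})\ge\kappa\,k\big((D+c)/(\kappa\lambda^2)\big).$$

The designs $\bar V(h)$ from the preceding proof have $n\le e^b$, and hence $\int|C|\le\lambda^2\kappa q+c$. Consequently,

$$I_{\min}(D)\le(1-e^{-U})\,\kappa\,k\big((D-c)/(\kappa\lambda^2)\big).$$

Both estimates now follow from (2.2) and (4.5). □

## 5. Examples.

### 5.1. Small and Large Voltages.

Let $\lambda_j=\lambda/\sqrt{n_j}$ be the electron Debye lengths of the contacts. Linearizing the exponentials in (3.1) and minimizing gives

$$\lim_{U\to0}U\mathcal R_n=(L+\lambda_0+\lambda_1)^2 .$$

In this limit, the designs of Section 3.2 divide the dose between the first contact, the filament and the second contact in the ratio $\lambda_0:L:\lambda_1$.

For silicon with the parameters of [3] and contacts doped at $10^{16}\,\mathrm{cm}^{-3}$, we have $\lambda_j\approx40$ nm. If $L=100$ nm, the asymptotic current per donor at small voltage is only about 31% of the Ohmic value $U/L^2$.

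In the opposite limit, $\mathcal R_n$ decreases to $\lambda_0^2$ as $U\to\infty$. The asymptotic electron current per donor thus stays below $1/\lambda_0^2$ at every voltage.

### 5.2. Diodes.

If both contacts are of n-type with $n_0=n_1>1$, as in the npn-diode of [3], then $\mathcal R_n<\mathcal R_p$. By Corollary 3.2, nearly optimal designs spend a vanishing fraction of a large dose on acceptors.

For a symmetric pn-diode we have $n_0=p_1$, and hence $\mathcal R_n=\mathcal R_p$. Donor designs and acceptor designs then achieve the same asymptotic current.

For a bar of length $L$ and cross-section $a$, with contacts on its end faces, $S=a$ and $\kappa=a/L$. Widening the bar leaves the leading term of $I_{\max}$ unchanged. The leading term of the bipolar leakage grows like $a^2$, and the unipolar exponent is $-DL/(4a\lambda^2)$.

## 6. Conclusions.

We have found the large-dose behaviour of the global optima for two-terminal drift-diffusion devices with fixed contact data, unit mobilities and no recombination. The largest current, for piecewise flat contacts, is governed by a shortest path and two contact layers. The smallest current is governed by a minimal cut in the bipolar model and by the capacity in the unipolar model. For a given negative space charge, the least electron current is known exactly, and a single solution of the Laplace equation yields the optimal barrier.

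The dose laws are statements about the model, which neglects degeneracy and mobility reduction at very high doping. We have not shown that the constructed steady states are unique or dynamically stable. Devices with a third contact, such as the MESFET in [3], are not covered and are a natural subject for further work.
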